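# The limits of convex Lyapunov functions for multiclass fluid queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Gamarnik and Tsitsiklis showed that a two-station fluid network which is stable under all work-conserving policies has a convex Lyapunov function. They asked whether this holds for every network. We show that it fails with three stations. Our example has deterministic routes, stays stable when any service times are reduced, and has no continuous Lyapunov function with convex sublevel sets. We also determine, up to an additive constant, the largest factor by which convex Lyapunov functions can underestimate the critical arrival rate: with $J\ge 6$ stations it lies between $J-4$ and $J$. The lower bound comes from reentrant lines whose stability is proved by the minimum of two linear functions. For stable two-station networks we strengthen the positive result. The worst-case emptying time is itself the maximum of two linear functions, and one linear program computes it exactly.

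## 1 Introduction

A multiclass network is globally stable if it is stable under every work-conserving policy. The examples of Lu and Kumar [14] and Rybko and Stolyar [16] show that a load below one at each station does not ensure this. By a theorem of Dai [7], stability of a stochastic network follows from that of its fluid model, and the usual way to prove the latter is to find a Lyapunov function. Kumar and Meyn [13] worked with quadratic functions. Botvich and Zamyatin [4], Dai and Weiss [10], and Down and Meyn [11] worked with maxima of linear functions.

Bertsimas, Gamarnik and Tsitsiklis [2] proved that the maximum of two linear functions suffices for every globally stable network with two stations. For general networks they asked whether global stability always implies the existence of a convex Lyapunov function [2, Sections 1 and 4]. Some Lyapunov function always exists; see Schönlein and Wirth [17]. For switched linear systems, convex functions suffice for stability under arbitrary switching (Molchanov and Pyatnitskiy [15]), although not for stabilizability (Blanchini and Savorgnan [3]).

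The two-station theory was developed further by Dai and Vande Vate [9] and Gamarnik and Hasenbein [12]. The work closest to ours is that of Dai, Hasenbein and Vande Vate [8]. They found a three-station network that can lose global stability when a service time is reduced. For that network, a particular family of piecewise linear Lyapunov functions characterizes the *monotone* global stability region, where stability survives all such reductions. They also showed that the multi-station test of [2] is not necessary for stability. These results concern particular certificates. We know of no earlier example that excludes all convex functions.

We prove three results.

1. In Section 3 we compute the worst-case emptying time of a globally stable two-station network and find that it is convex. The busy period bound of [2] is at most twice this time, and the factor two is attained.

2. In Section 4 we answer the question of [2] in the negative, with the smallest possible number of stations. The example lies in the monotone global stability region, and it excludes quasiconvex functions as well.

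3. In Section 5 we construct, for each $J\ge6$ and small $\epsilon>0$, a reentrant line with $J$ stations. It is globally stable at arrival rates $\lambda\le1-\epsilon$, but has no convex Lyapunov function once $\lambda\ge 1/(J-4)+\epsilon$. The total workload, used as a Lyapunov function, never loses more than a factor $J$. In the worst case, the whole class of convex functions is therefore asymptotically no better than this one linear function.

## 2 Notation and preliminaries

There are $n$ classes and $J$ stations, and $\sigma_j$ is the set of classes served at station $j$. Class $k$ has external arrival rate $\alpha_k\ge 0$ and service time $m_k=1/\mu_k>0$. The routing matrix $P$ is substochastic with spectral radius less than one, and $M=\mathrm{diag}(\mu_k)$. If $T_k(t)$ is the time spent on class $k$ during $[0,t]$, the state is
$$Q(t)=Q(0)+\alpha t+(P'-I)MT(t)\ge0 .$$
The functions $T_k$ are Lipschitz, with rates $u_k=\dot T_k\ge0$. For almost all $t$ we require $\sum_{k\in\sigma_j}u_k\le1$, with equality if station $j$ is nonempty. A *trajectory* always means such a work-conserving solution.

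The network is *globally stable* if every trajectory reaches zero. Let $\tau^*(x)$ be the supremum, over trajectories starting at $x$, of the first time at which $Q=0$.

For a vector $f$ of amounts to be processed, the work at station $j$ is $w_j(f)=\sum_{k\in\sigma_j}m_kf_k$. The load and the workload of station $j$ are
$$\rho_j=w_j\big((I-P')^{-1}\alpha\big),\qquad W_j=w_j\big((I-P')^{-1}Q\big).$$
Then $\dot W_j=\rho_j-\sum_{k\in\sigma_j}u_k$, so global stability requires $\rho_j<1$. We differentiate only at positive times where all the functions concerned are differentiable. At such a time, a nonnegative function that vanishes has derivative zero.

A *Lyapunov function* is a continuous function $V$ on $R_+^n$, with $V(0)=0$ and $V>0$ elsewhere, that is nonincreasing along every trajectory. A *convex certificate* is a bounded convex subset of $R^n_+$ that contains all sufficiently small states and that no trajectory leaves.

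If a Lyapunov function has convex sublevel sets, then $\{V\le c\}$ is a convex certificate for $0<c<\min_{\|x\|=1}V(x)$. Our negative results exclude convex certificates, so they assume neither homogeneity, smoothness nor strict decrease.

### 2.1 Moves

A *move* from $x\ge0$ to $y\ge0$ consists of a duration $t>0$ and a vector $f\ge0$ such that
$$y\le x+\alpha t+(P'-I)f,\qquad w_j(f)\le t\quad\text{for all }j,\tag{1}$$
and $w_j(f)=t$ at every station that is nonempty in $y$. A station with $w_j(f)=t$ is *tight*.

Moves are a relaxed form of the linear pieces used in [2, Theorem 2]. They allow fluid to be discarded and allow an initially nonempty station to have spare capacity. The next lemma shows that both relaxations are harmless.

**Lemma 1** *Given a move from $x$ to $y$ and any $\hat x\ge x$, there is a trajectory with $Q(0)=\hat x$ and $Q(t)\ge y$ on which no tight station idles during $[0,t]$.*

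**Proof:** We guarantee each nonempty class $k$ the share $g_k=m_kf_k/t$ of its station. For a state $q$, let $U(q)$ be the set of feasible work-conserving rate vectors $u$ with $u_k\ge g_k$ whenever $q_k>0$. The map $U$ is bounded and has a closed graph and convex values.

Since $\sum_{k\in\sigma_j}g_k\le1$, the set $U(q)$ contains a vector that serves only nonempty classes. The resulting velocity lies in the tangent cone of $R^n_+$ at $q$.

The viability theorem [1, Chapter 4] concerns a bounded upper semicontinuous differential inclusion with compact convex values on a closed set. It states that if the values meet the tangent cone at every point, then from every point there is a global solution that stays in the set. Applied to $(Q,T)\in R^n_+\times R^n$, it gives a trajectory from $\hat x$ with $u\in U(Q)$ almost everywhere.

Put $d(s)=sf/t-MT(s)$. For $0\le s\le t$,
$$Q(s)=\bar Q(s)+(I-P')d(s),\qquad \bar Q(s)=\hat x+s\big(\alpha+(P'-I)f/t\big)\ge0 .$$
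Let $\bar d_k=\max_{[0,t]}d_k\ge0$. Suppose $\bar d_k>0$, and let $s$ be the first time it is attained. Then $Q_k(s)=0$, because $d_k$ cannot increase while $Q_k>0$. Hence $\bar d_k\le(P'd(s))_k\le(P'\bar d)_k$.

Thus $0\le\bar d\le P'\bar d$, which forces $\bar d=0$. This means that $T_k(s)\ge g_ks$ for all $k$.

At a tight station the shares sum to one, so equality holds and the station never idles. For its classes, $Q_k(t)=\bar Q_k(t)-(P'd(t))_k\ge y_k$. For all other classes $y_k=0$. □

Write $x\Rightarrow y$ if $y$ can be obtained from $x$ in finitely many steps. Each step makes a move from a state already obtained, decreases coordinates of such a state, or averages two such states.

**Lemma 2** *If $x\Rightarrow\kappa x$ for some $x\ne0$ and $\kappa>1$, then there is no convex certificate.*

**Proof:** Let $K$ be a convex certificate, and let $K^-$ be the set of states dominated by a point of $K$. This set is bounded and convex, and it is closed under moves by Lemma 1. It contains $cx$ for some $c>0$. All three operations commute with scaling, so $K^-$ contains $c\kappa^ix$ for every $i$, a contradiction. □

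We also use a standard compactness argument (see Stolyar [18] and Chen [6]).

**Lemma 3** *If $\inf_t\|Q(t)\|=0$ on every trajectory, then $\tau^*(x)\le c\|x\|$ for some constant $c$.*

**Proof:** The trajectories with $\|Q(0)\|=1$ are uniformly Lipschitz and closed under locally uniform limits, so they form a compact set. The open sets $\{\|Q(t)\|<1/2\}$, $t>0$, cover it. By compactness and scaling, there is a $t_0$ such that every trajectory halves its norm within time $t_0\|Q(0)\|$. Repeating this, it reaches zero by time $2t_0\|Q(0)\|$. □

## 3 The strong busy period of two-station networks

In this section $J=2$. Let $m^j$ be the vector equal to $m$ on $\sigma_j$ and zero elsewhere. Consider the following inequalities in $L^1,L^2\in R^n_+$:
$$L^j\ge PL^j+(1+\alpha'L^j)\,m^j,\qquad L^j_k\ge L^{3-j}_k\ \ (k\in\sigma_j),\qquad j=1,2.\tag{2}$$
This is the Down–Meyn system in the form given in [2], with its two auxiliary variables set to zero. We show that its least solution gives $\tau^*$ exactly.

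### 3.1 Removing the capacity constraints

A *$j$-phase* from $x$ to $y$ is a vector $f\ge0$, with duration $t=w_j(f)$, such that $0\le y\le x+\alpha t+(P'-I)f$ and $y$ is supported on $\sigma_j$. The other station has no capacity constraint. A *plan* is a finite sequence of phases, each starting where the previous one ends.

For closed cycles, the redundancy of the capacity constraints can be seen in the proof of [2, Lemma 7]. We need it from an arbitrary initial state.

**Proposition 1** *If $\rho_1,\rho_2<1$, every plan from $x$ has total duration at most $\tau^*(x)$.*

**Proof:** Among the plans from $x$ that last at least as long as the given one, take one with the fewest phases. We may let it end at zero.

Two consecutive phases can be merged into a $j$-phase by adding their vectors $f$, provided that the total duration does not fall and the end state is supported on $\sigma_j$. By minimality, the types of the phases therefore alternate.

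Suppose a 1-phase has $w_2(f)>w_1(f)$. It could then be merged with the next phase into a 2-phase. If it is the last phase, it could be merged with the previous one, since the plan ends at zero. So it must be the only phase, and we relabel it as a 2-phase, which lengthens it. The same argument applies with the stations exchanged.

Every phase of positive duration is now a move, and the others have $f=0$. By Lemma 1, some trajectory follows these moves in turn, with station $j$ never idle during a $j$-phase. During that phase $W_j$ is strictly decreasing, so it is positive before the phase ends. Hence $Q\neq0$ before the plan ends. □

### 3.2 The exact emptying time

**Theorem 1** *For a globally stable two-station network, system (2) has a componentwise least solution $(L^1,L^2)$, and*
$$\tau^*(x)=\max\{(L^1)'x,\ (L^2)'x\}\qquad\text{for all }x\ge0.$$
*This solution is found by minimizing the sum of all the variables subject to (2).*

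**Proof:** Take any solution of (2) and put $V(x)=\max_j(L^j)'x$. While station $j$ is nonempty,
$$\frac{d}{dt}(L^j)'Q\le\alpha'L^j-(1+\alpha'L^j)\sum_{k\in\sigma_j}u_k=-1 .$$
If $Q\ne0$, the second part of (2) shows that the maximum defining $V(Q)$ is attained by a nonempty station. Thus $\dot V\le-1$, and $\tau^*\le V$.

For the converse, we claim that the longest plan from $x$ with $i$ alternating phases, the first of type $j$, has duration $(L^{j,i})'x$ for some vector $L^{j,i}\ge0$. This holds for $i=0$ with $L^{j,0}=0$.

Suppose it holds for $i$, and write $Z=L^{3-j,i}$. The longest duration with $i+1$ phases is the maximum of $(m^j)'f+Z'y$ over $f,y\ge0$, with $y$ supported on $\sigma_j$, subject to
$$y+(I-P')f-\alpha\,(m^j)'f\le x .$$
The dual problem minimizes $L'x$ subject to
$$L\ge0,\qquad L\ge PL+(1+\alpha'L)m^j,\qquad L_k\ge Z_k\ \ (k\in\sigma_j).\tag{3}$$
Since $\rho_j<1$, the vector $(I-P)^{-1}(Z+cm^j)$ satisfies (3) for large $c$. The right sides in (3) are nondecreasing in $L$, so the componentwise infimum of all solutions is a solution. This least solution is optimal for every $x\ge0$. Taking it as $L^{j,i+1}$ proves the claim.

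The vectors $L^{j,i}$ are nondecreasing in $i$, because a phase of duration zero may be appended to any plan. By Proposition 1 and Lemma 3, $(L^{j,i})'x\le\tau^*(x)<\infty$ for all $x$. Hence they converge to a solution of (2) with $V\le\tau^*$. By induction, every solution of (2) dominates $L^{j,i}$, so the limit is the least solution. □

We now compare this with the program $LP[x]$ of [2]. Its variables are durations $\tau_i\geq 0$ and vectors $f^i\geq 0$, for $i=1,\dots,4$. Write $\Delta^i=\alpha\tau_i+(P'-I)f^i$. The program maximizes $\sum_i\tau_i$ subject to $\sum_i\Delta^i=-x$ and the following constraints:

- $w_j(f^i)\le\tau_i$, with equality unless $(i,j)$ is $(1,2)$ or $(3,1)$;
- $\Delta^1=0$ and $\Delta^4\le0\le\Delta^2$ on $\sigma_2$;
- $\Delta^3=0$ and $\Delta^2\le0\le\Delta^4$ on $\sigma_1$.

**Corollary 1** *For a globally stable two-station network, the value of $LP[x]$ is at most $2\tau^*(x)$, and the factor two is attained. If one station is empty in $x$, the value equals $\tau^*(x)$.*

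**Proof:** Let $G$ be the componentwise maximum of $L^1$ and $L^2$. The vector $G-L^1$ is nonnegative and supported on $\sigma_2$. Hence $G'\Delta^i\le(L^1)'\Delta^i\le-\tau_i$ for $i=1,4$. The same holds with $L^2$ for $i=2,3$. Summing gives $\sum_i\tau_i\le G'x\le2\tau^*(x)$.

If a station is empty, then $G'x=\tau^*(x)$, and the value is at least $\tau^*(x)$ by [2, Proposition 2].

Finally, take two unconnected single-class stations with $\alpha_k=1/2$, $m_k=1$ and $x=(1,1)$. Then $\tau^*(x)=2$. The choice $\tau_1=\tau_3=2$, $f^1=(2,1)$, $f^3=(1,2)$, with the other variables zero, is feasible and has value 4. □

## 4 A three-station network with no convex Lyapunov function

The network has six routes, each with arrival rate one. We name them by the stations they visit:
$$123,\qquad 213,\qquad 321,\qquad 312,\qquad 31,\qquad 32 .$$
Each step of a route is a separate class, so there are 16 classes. Fix
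$$\epsilon=10^{-3},\qquad\gamma=\tfrac94\epsilon,\qquad r=\tfrac12(1-\gamma-4\epsilon^2)=0.498873 .$$
The last step of a route has service time $r$ if it is at station 3, and $\epsilon$ otherwise. All other steps have service time $\epsilon^2$. Thus $\rho_3=1-\gamma$ and $\rho_1=\rho_2=2\epsilon+3\epsilon^2$. Exchanging stations 1 and 2 is a symmetry of the network.

### 4.1 Nonexistence of a convex certificate

**Proposition 2** *The network has no convex certificate.*

**Proof:** Let $X$ have one unit in the first class of each of the four routes that start at station 3.

Make a move of duration $2\epsilon$ from $X$. Process one unit along all of route 31, one unit along all of route 321, one unit at the first step of 312, and $2\epsilon$ units at the first step of 213. The work at the three stations is $2\epsilon$, $\epsilon^2(1+2\epsilon)$ and $3\epsilon^2$, so station 1 is tight. We keep the fluid at station 1, which is one unit of route 312 and $2\epsilon$ units of each of routes 123 and 213.

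Average this state with the one given by the symmetric move from $X$. The average has half a unit at the second step of each of routes 312 and 321. It also has $2\epsilon$ units of each of routes 123 and 213, all at stations 1 and 2.

Next process both half units to the end of their routes. This move has duration $(\epsilon+\epsilon^2)/2$, and stations 1 and 2 are both tight. With the new arrivals, we can keep $5\epsilon/2$ units of each of routes 123 and 213.

Finally, make a move of duration
$$\kappa=\frac{5\epsilon r}{1-2r}>1.1 .$$
In it, process all fluid of routes 123 and 213, including new arrivals, to the end. Station 3 has work $r(5\epsilon+2\kappa)=\kappa$ and is tight. Each other station has work at most $\epsilon^2(5\epsilon+2\kappa)<\kappa$. The arrivals of the other four routes remain at station 3.

Thus $X\Rightarrow\kappa X$, and Lemma 2 applies. □

### 4.2 Global stability

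Averaging raised the amount held on each of routes 123 and 213 from $2\epsilon$ to $5\epsilon/2$. The slack $\gamma$ lies between these two values. To show that no actual policy can exploit the difference, we trace busy periods backwards in time, as is customary in network calculus (see [5]).

**Proposition 3** *The network is globally stable, and remains so if any of its service times are replaced by smaller positive ones.*

**Proof:** We measure work using the original service times, so a nonempty station completes work at rate at least one. Write $W=W_3$. Then $\dot W\le1$ always, and $\dot W\le-\gamma$ while station 3 is nonempty.

Fix a trajectory. All loads are below one, so each station is empty at arbitrarily late times. For large $t$, let $\phi_jt$ be the last time in $[0,t]$ at which station $j$ is empty, and let $\beta_j(t)=t-\phi_jt$ be the *age* of its current busy period. The map $\phi=\min_j\phi_j$ is nondecreasing and tends to infinity. Products of these maps denote compositions.

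Suppose the first $i$ steps of a route are at stations $j_1,\dots,j_i$. Then the quantity
$$t-\phi_{j_1}\cdots\phi_{j_i}t\tag{4}$$
bounds both the fluid in these steps at time $t$ and the amount processed at step $i$ during $[\phi_{j_i}t,t]$. This follows by induction on $i$, since step $i$ is empty at time $\phi_{j_i}t$ and the arrival rate is one. Note that (4) is a sum of ages, one for each station visited.

Define
$$H(t)=\max\Big\{\frac{W(t)}{\gamma},\ \frac{\beta_1(t)}{3\epsilon},\ \frac{\beta_2(t)}{3\epsilon}\Big\}.$$
We show that, for all large $t$,
$$H(t)\le0.95\,\Lambda,\qquad\text{where }\Lambda=\sup_{[\phi^5t,\,t]}H .\tag{5}$$

Every time used below is obtained from $t$ by applying at most five of the maps $\phi_j$. Hence the ages of stations 1 and 2 that occur are at most $3\epsilon\Lambda$. Those of station 3 are at most $\Lambda$, because $\beta_3(v)\le W(\phi_3v)/\gamma$. Put $E=\epsilon\Lambda/50=20\epsilon^2\Lambda$.

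The age $\beta_1(v)$ is at most the work done at station 1 during $[\phi_1v,v]$, which we bound by (4). The three classes with service time $\epsilon^2$ contribute at most $\epsilon^2(1+12\epsilon)\Lambda$. Route 31 contributes at most $\epsilon[3\epsilon\Lambda+\beta_3(\phi_1v)]$. Route 321 contributes at most $\epsilon[6\epsilon\Lambda+\beta_3(\phi_2\phi_1v)]$. Together with the symmetric estimate, this gives
$$\begin{aligned}\beta_1(v)&\le\epsilon\,[\beta_3(\phi_1v)+\beta_3(\phi_2\phi_1v)]+E,\\ \beta_2(v)&\le\epsilon\,[\beta_3(\phi_2v)+\beta_3(\phi_1\phi_2v)]+E.\end{aligned}\tag{6}$$
In particular $\beta_1(t),\beta_2(t)\le2.02\epsilon\Lambda$, which is enough for (5).

It remains to bound $W(t)\le W(t_0)$, where $t_0=\phi_3t$. By symmetry, assume $\phi_1t_0\le\phi_2t_0$. Put
$$t_1=\phi_1t_0,\qquad t_2=\phi_2t_1,\qquad S_1=t_0-t_1,\qquad S_2=t_1-t_2 .$$
Our assumption gives $\phi_1\phi_2t_0=t_1$. Station 3 is empty at $t_0$, so by (4) route 123 then holds at most $S_1$ and route 213 holds at most $S_1+S_2$. Since $r<1/2$,
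$$W(t_0)\le S_1+S_2/2 .\tag{7}$$
From (6),
$$S_1\le\epsilon[\beta_3(t_1)+\beta_3(t_2)]+E,\qquad S_2\le\epsilon[\beta_3(t_2)+\Lambda]+E .\tag{8}$$

*Case 1: station 3 is empty at some time in $[t_2,t_1]$.* Then $\beta_3(t_1)\le S_2\le3\epsilon\Lambda$. By (7) and (8),
$$W(t_0)\le(2+3\epsilon)\epsilon\Lambda+\tfrac32E\le2.04\,\epsilon\Lambda .$$

*Case 2: station 3 is nonempty throughout $[t_2,t_1]$.* Let $\ell=\beta_3(t_1)\ge\beta_3(t_2)$. By (7) and (8),
$$W(t_0)\le\tfrac12\epsilon(5\ell+\Lambda)+\tfrac32E .$$
Also $W(t_1)\le W(\phi_3t_1)-\gamma\ell\le\gamma(\Lambda-\ell)$, so
$$W(t_0)\le W(t_1)+S_1\le\tfrac14\epsilon(9\Lambda-\ell)+E .$$
Adding the first bound to ten times the second eliminates $\ell$ and gives $11W(t_0)\le23\epsilon\Lambda+11.5E$. Hence $W(t_0)\le2.12\,\epsilon\Lambda$.

Since $0.95\gamma=2.1375\epsilon$, (5) holds in both cases.

The function $H$ is locally bounded, so (5) implies that it is bounded. As $\phi^5t\to\infty$, (5) then gives $\limsup H\le0.95\limsup H$, and so $H\to0$. All three ages therefore tend to zero, and $Q(t)\to0$ by (4). Lemma 3 completes the proof. □

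Propositions 2 and 3 answer the question of [2].

**Theorem 2** *There is a three-station fluid network with deterministic routes that is globally stable, remains so under every reduction of its service times, and has no convex certificate. In particular, it has no convex or quasiconvex Lyapunov function.*

## 5 The loss in throughput for a general multiclass fluid network

Consider the arrival vectors $\lambda\alpha$ for a fixed $\alpha\ne0$. Let $\lambda^*$ be the supremum of the $\lambda$ for which the network is globally stable. Let $\lambda_c$ be the supremum of those for which it has a convex certificate. We determine how large $\lambda^*/\lambda_c$ can be.

### 5.1 A reentrant line

Let $J\ge6$ and $N=J-5$. The stations are $A,B,C,D$ and $R_0,\dots,R_N$. We take parameters
$$0<\delta\le\frac1{N+4},\qquad0<\eta\le\frac14,\qquad\zeta=\frac{\delta\eta}{100}.$$
Fluid arrives at rate $\lambda$ and visits $3J-5$ classes in the order
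$$p_1,\dots,p_N,\quad c_1,c_2,\quad s_0,h_0,s_1,h_1,\dots,s_N,h_N,\quad a_1,a_2,a_3,\quad b_1,b_2,b_3 .$$

| Classes | Stations | Service times |
|---|---|---|
| $p_i$, $1\le i\le N$ | $R_i$ | $\delta$ |
| $c_1,\ c_2$ | $D,\ C$ | $1,\ \frac25$ |
| $s_0,\ h_0$ | $R_0$ | $1-2\zeta,\ \zeta$ |
| $s_i,\ h_i$, $1\le i\le N$ | $R_i$ | $1-3\delta,\ \delta$ |
| $a_1,\ a_2,\ a_3$ | $D,\ A,\ C$ | $\delta,\ (1+\eta)\delta,\ \frac25(1+\eta)\delta$ |
| $b_1,\ b_2,\ b_3$ | $D,\ B,\ C$ | $\delta,\ (1+\eta)\delta,\ \frac25(1+\eta)\delta$ |

The idea is as follows. Station $D$ releases fluid too slowly to overload any $R_i$, unless a backlog first forms at $C$. Station $C$ can be overloaded only when $A$ and $B$ are both nonempty. In unit time, $D$ can build a backlog of order $\eta$ at either $A$ or $B$, but only of order $\eta^2$ at both.

Averaging two states gives a backlog of order $\eta$ at both. Station $R_0$ has slack of order $\eta$, so it turns the resulting overload into a busy period of order one. The stations $R_1,\dots,R_N$ can then be made to work one after another.

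### 5.2 A concave Lyapunov function

**Proposition 4** *Fix $\epsilon\in(0,1)$ and $\delta\le\epsilon/4$. If $\eta$ is sufficiently small, the line is globally stable for all $\lambda\le1-\epsilon$. It then has a Lyapunov function that is the minimum of two linear functions.*

**Proof:** Let $x=m_{a_2}Q_{a_2}$ and $y=m_{b_2}Q_{b_2}$ be the work present at $A$ and $B$. Then
$$\dot x=(1+\eta)u_{a_1}-u_{a_2},\qquad\dot y=(1+\eta)u_{b_1}-u_{b_2}.$$
Let $g=u_{c_1}$ if $x$ and $y$ are both positive, and $g=0$ otherwise. We claim that $\Phi=\min(x,y)+2\eta(x+y)$ satisfies
$$\dot\Phi\le-g+2\eta^2 .\tag{9}$$
If $x,y>0$, then $\dot x,\dot y\le\eta-g$ and $\dot x+\dot y\le\eta-1\le-1/2$, so $\dot\Phi\le-g$. Otherwise the minimum has derivative zero and $\dot x+\dot y\le\eta$. This proves (9).

Let $\chi_C$ and $\chi_i$ be the indicators that $C$ and $R_i$ are nonempty. Let $z_C$ be the work present at $C$. Work enters $C$ at rate $\frac25(u_{c_1}+u_{a_2}+u_{b_2})$.

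If $x,y>0$, this rate is $\frac45+\frac25g$. If $y=0$, then $u_{b_2}=(1+\eta)u_{b_1}$, and the rate is at most $\frac25(2+\eta)\le\frac9{10}$. The case $x=0$ is symmetric. Hence
$$\dot z_C\le-\tfrac1{10}\chi_C+g .\tag{10}$$

For $0\le i\le N$, let $z_i$ be the work still required at $R_i$ by fluid that has left $c_1$, plus $\delta(Q_{p_1}+\dots+Q_{p_i})$. Put $\gamma_0=\zeta$ and $\gamma_i=\delta$ for $i\ge1$.

Work is added to $z_0$ at rate $(1-\zeta)u_{c_1}$. For $i\ge1$, it is added to $z_i$ at rate $(1-2\delta)u_{c_1}+\delta\lambda$. Each rate is at most $1-\gamma_i$, and all service at $R_i$ is subtracted from $z_i$. Moreover, $z_i=0$ when $C,R_0,\dots,R_i$ are all empty. Therefore
$$\dot z_i\le-\gamma_i\chi_i+\chi_C+\sum_{l<i}\chi_l .\tag{11}$$

Define $k_N,\dots,k_0$ by $\gamma_ik_i=1+\sum_{l>i}k_l$, and let
$$k_C=10\Big(1+\sum_{i=0}^Nk_i\Big)=10\,(1+1/\zeta)(1+1/\delta)^N .$$
By (9)–(11), the function $\Psi=k_C(\Phi+z_C)+\sum_ik_iz_i$ satisfies
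$$\dot\Psi\le-\chi_C-\sum_i\chi_i+2k_C\eta^2 .\tag{12}$$

Now let $u_D$ be the total rate of work at $D$. We have $\dot W_D=\rho_D-u_D$, where $\rho_D=\lambda(1+2\delta)\le1-\epsilon/2$. If $A$ or $B$ is nonempty, then $\dot x+\dot y\le(1+\eta)u_D-1$; otherwise $\dot x+\dot y=0$. So $W_D+x+y$ has derivative at most $\rho_D-1+\eta$ when one of $A,B,D$ is nonempty, and at most $\rho_D$ otherwise.

Combining this with (12), the function $V=W_D+x+y+\Psi$ satisfies
$$\dot V\le-\epsilon/2+\eta+2k_C\eta^2\qquad\text{whenever }Q\ne0 .$$
For fixed $\delta$ and $N$ we have $k_C=O(1/\eta)$, so the right side is negative for small $\eta$. Finally, $V$ is a linear function with positive coefficients plus $k_C\min(x,y)$. □

### 5.3 Nonexistence of a convex certificate

**Proposition 5** *Fix $\epsilon\in(0,1/6]$. If $\delta$ is sufficiently small, then for every $\eta\in(0,1/4]$ and every $\lambda\ge1/(N+1)+\epsilon$ the line has no convex certificate.*

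**Proof:** A move remains a move when $\lambda$ increases, so we take $\lambda=1/(N+1)+\epsilon\le2/3$. Write $[k]$ for one unit of class $k$, and put
$$\theta=\frac1{1+\eta},\qquad q=\frac{\eta\theta^2}2,\qquad\nu=(1+\eta)\delta q,\qquad\ell=\frac{1-4\nu/3}{1-\lambda}.$$
Then $40\zeta\le\nu\le\delta/8$ and $\ell\le3$. We start from $X=[c_1]+[a_1]$. In each move, the coordinates of $f$ that are not listed are zero.

*Step 1.* Take $t=\delta$, $f_{a_1}=1$ and $f_{a_2}=f_{a_3}=\theta$. Stations $D$ and $A$ are tight, and we reach
$$X_1=[c_1]+\theta[b_1]+\eta\theta[a_2].$$
From $X_1$, take $t=\theta\delta$, $f_{b_1}=\theta$ and $f_{b_2}=\theta^2$. Stations $D$ and $B$ are tight, and we reach
$$X_2=[c_1]+\eta\theta^2[b_2].$$
The average of $X_1$ and $X_2$ dominates $[c_1]+q[a_2]+q[b_2]$. We continue from this state, and use no further averaging.

*Step 2.* Take $t=\nu$, $f_{a_2}=f_{a_3}=f_{b_2}=f_{b_3}=q$, $f_{c_1}=\nu$ and $f_{c_2}=\nu/2$. Stations $A$, $B$, $C$ and $D$ are tight. We reach
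$$(1-\nu)[c_1]+\tfrac12\nu[c_2].$$

*Step 3.* Take $t=\nu/3$, $f_{c_1}=t$, $f_{c_2}=5t/2$ and $f_{s_0}=t/(1-2\zeta)\le3t/2$. Stations $D$, $C$ and $R_0$ are tight. We reach
$$(1-\tfrac43\nu)[c_1]+\tfrac13\nu[s_0].$$

*Step 4.* Take $t=\ell$, $f_{p_i}=\lambda\ell$ for all $i$, $f_{c_1}=f_{c_2}=\ell$ and $f_{s_0}=\ell/(1-2\zeta)$. Class $c_1$ is exactly exhausted. Class $s_0$ has enough fluid, since $f_{s_0}-\ell\le12\zeta\le\nu/3$. Station $R_0$ is tight, and we reach $\ell[h_0]$.

*Step 5.* Make $N$ moves, each of duration $t_*=(1-3\delta)\ell$. The $i$th move ends at
$$\ell[h_i]+i\lambda t_*[p_i].$$
It has $f_{h_{i-1}}=f_{s_i}=\ell$. For $i\ge2$, it also has $f_{p_{i-1}}=i\lambda t_*$ and $f_{p_l}=\lambda t_*$ for $l<i-1$. Station $R_i$ is tight. Every other station has work at most $\delta(N+1)\ell\le t_*$.

*Step 6.* Take $t=\delta(N+1)\ell$, $f_{h_N}=\ell$, $f_{p_N}=N\lambda t_*$ and $f_{c_1}=t$. Station $D$ is tight, and the work at $R_N$ is at most $t$. For small $\delta$ we reach
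$$\ell[a_1]+\big(N\lambda(1-3\delta)-(N+1)\delta\big)\ell\,[c_1].$$

As $\delta\to0$, uniformly in $\eta$, these two coefficients tend to $1/(1-\lambda)$ and $N\lambda/(1-\lambda)$. Both limits exceed one, because $\lambda>1/(N+1)$. Hence $X\Rightarrow\kappa X$ with $\kappa>1$ for small $\delta$, and Lemma 2 applies. □

**Theorem 3** *For every $J\ge6$ and $\epsilon\in(0,1/6]$, there is a reentrant line with $J$ stations and $3J-5$ classes that is globally stable for all $\lambda\le1-\epsilon$ and has no convex certificate for any $\lambda\ge1/(J-4)+\epsilon$. Moreover, over all networks with $J\ge 6$ stations,*
$$J-4\ \le\ \sup\frac{\lambda^*}{\lambda_c}\ \le\ J .$$

**Proof:** Choose $\delta\le\epsilon/4$ by Proposition 5, and then choose $\eta$ by Proposition 4. This gives the line. Letting $\epsilon\to0$ gives the lower bound.

For the upper bound, let $\rho_j$ be the loads of an arbitrary network at $\lambda=1$. If $\lambda\sum_j\rho_j<1$, then $\sum_jW_j$ is a linear Lyapunov function. Thus $\lambda_c\ge1/\sum_j\rho_j$, while $\lambda^*\le1/\max_j\rho_j$. □

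## 6 Conclusions

Convex Lyapunov functions suffice for global stability with two stations, where the worst-case emptying time is itself convex. They do not suffice with three, even in the monotone global stability region. With $J\ge6$ stations they can lose a factor arbitrarily close to $J-4$ in throughput. No increase in the number of linear pieces, or in the degree of a convex polynomial, avoids this loss, although a concave function with two pieces handles the examples of Section 5.

Two questions remain open. We have not determined the exact constant between $J-4$ and $J$. Also, the lines of Section 5 rely on the limited speed of station $D$, and we do not know whether a loss linear in $J$ can occur within the monotone global stability region.
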